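# The persistence of chaos in the stable phase of games with many players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how quickly the players of a random $p$-player game must forget before their learning dynamics has no chaotic orbits left. Mean-field theory places the loss of stability of experience-weighted attraction learning at a memory-loss rate $\alpha/\beta\approx\sqrt{ep}$. We prove that chaos survives exponentially far beyond this line. With $N$ actions per player, and for payoffs ranging from zero-sum to almost identical, the topological entropy on fully mixed strategies is $N^{p/2+o(p)}$ with high probability. It stays at this level until $\alpha/\beta$ reaches $N^{p/2+o(p)}$, and then vanishes. In sufficiently cooperative games, exponentially many chaotic attractors coexist up to the same threshold. This last result also holds for a fixed number of players as $N\to\infty$.

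## I. Introduction

Players who learn from experience need not reach an equilibrium. Sato and co-workers saw chaotic learning in small games [1], and Galla and Farmer found it in large two-player games with random payoffs [2]. Sanders, Galla and Farmer extended this work to $p$ players [3]. They identified a stable phase, in which memory is short and learning converges to a fixed point. For competitive games with many players they calculated that this phase begins at $\alpha/\beta\approx\sqrt{e(p-1)}$, where $\alpha$ is the memory loss and $\beta$ the intensity of choice. Similar calculations have since been made for coordination games and for pairwise interactions [4]. The evidence for chaos in all of these studies is numerical.

Rigorous results mostly concern games chosen for the purpose. Discrete-time learning is chaotic in certain congestion games, where memory loss can suppress the chaos [5]. Following Smale, Andrade, Frongillo and Piliouras designed matrix games whose replicator dynamics approximates a given flow for a finite time [6]. In the other direction, learning converges in every game once memory is short enough [7]. Outside game theory, Enciso, Peralta-Salas and Romaniega proved that certain Gaussian vector fields in fixed dimension contain horseshoes [8]. We know of no published proof of chaos for a typical game from the ensemble of [3].

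Our question comes from an analogy drawn in [3], where $\beta/\alpha$ is compared to a Reynolds number. In shear flows there are two distinct thresholds. Laminar flow loses linear stability at one of them, while chaotic invariant sets first appear at the other, and the two can be very far apart [9]. The calculation in [3] concerns the first threshold. Where is the second?

In this paper we locate it on the exponential scale, and find that it is $N^{p/2}$ rather than $\sqrt{ep}$. In particular, a typical game with many players has chaotic orbits throughout the phase diagram, even if it is zero-sum.

Sec. II defines the model and Sec. III states the results. Sec. IV constructs chaotic sets for competitive and cooperative games alike, and Sec. V constructs attractors. Sec. VI compares the results with the mean-field picture. The Appendix proves the technical lemmas.

## II. Model

### A. Learning in a random game

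Each of $p$ players has $N\ge2$ actions. The payoffs $U^\mu(i_1,\dots,i_p)$ are standard Gaussians, independent for different action profiles. At a given profile, the payoffs of two players have correlation $\gamma=\Gamma/(p-1)$. The game is zero-sum for $\Gamma=-1$, and all players have the same payoff for $\Gamma=p-1$. We regard $U^\mu$ as a multilinear form.

As in [3], strategies are normalized by $\sum_i x^\mu_i=N$, and they evolve by
$$
\frac{\dot x^\mu_i}{x^\mu_i}=-T\ln x^\mu_i+N^{-(p-1)/2}\,U^\mu(e_i,x^{-\mu})-\rho^\mu,\qquad T=\alpha/\beta. \tag{1}
$$
Here $x^{-\mu}$ lists the strategies of the other players and $\rho^\mu$ preserves the normalization. The state space has dimension $n=p(N-1)$.

### B. What we mean by chaos

Let $h_{\rm top}(T)$ be the supremum of the topological entropy of (1) over compact invariant sets on which every $x_i^\mu$ is positive. We exclude the boundary, which carries the dynamics of subgames, because memory loss makes it repelling.

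A *model* is a compact hyperbolic set $\Lambda$, without rest points, of a smooth vector field $X$ on some $\mathbb R^d$. Examples are the suspensions of Smale's horseshoe and of the solenoid attractor. A *copy* of $\Lambda$ is a compact invariant set that is orbit equivalent to $\Lambda$. We use structural stability in the following form [10, Ch. 5].

**(SS)** Let $\mathcal O$ be a neighborhood of $\Lambda$. Every flow sufficiently close to that of $X$ in $C^1([0,1]\times\mathcal O)$ has a hyperbolic copy of $\Lambda$ near $\Lambda$. If $\Lambda$ is an attractor, so is the copy.

"With high probability" means with probability tending to one.

## III. Overview of the results

We begin with an elementary upper bound of the type found in [7]. Put $u_*=3\sqrt{p\ln N}$ and $T_+=p\,u_*N^{(p-1)/2}$.

**Proposition 1.** *With high probability as $N^p\to\infty$, we have $h_{\rm top}(T)\le nT_+$ for all $T\ge0$, and for $T>T_+$ all interior orbits converge to one fixed point.*

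*Proof.* By a union bound, all payoffs are at most $u_*$ in modulus with high probability. Use the coordinates $\ln x^\mu$ modulo constants, with the quotient supremum norm. The probability vector $x^\mu/N$ is a 1-Lipschitz function of these coordinates, with values in $\ell^1$. The payoff term in (1) is therefore $T_+$-Lipschitz, and the time-$t$ map has Lipschitz constant at most $e^{(T_+-T)t}$. Both claims follow. ∎

The main result is the matching lower bound.

**Theorem 2.** *Fix $\delta>0$ and $b>1$. Let $p\to\infty$ with $N>b$, $\ln N=o(p)$ and $-1\le\Gamma\le(1-\delta)(p-1)$. With high probability,*
$$
h_{\rm top}(T)\ge b^{p/2}\qquad\text{for all }0\le T\le b^{p/2}.
$$
*Moreover, for each model $\Lambda$ there is $c>0$ such that, with high probability, the flow has at least $(cp/\ln n)^{n/2}$ disjoint interior copies of $\Lambda$ for all these $T$.*

Taking $b$ close to $N$ answers our question.

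**Corollary 3.** *Fix $N$, and let $\Gamma$ be as in Theorem 2. Then $T_c=\sup\{T:h_{\rm top}(T)>0\}$ satisfies*
$$
p^{-1}\ln T_c\to\tfrac12\ln N\quad\text{in probability.}
$$
*For each $b<N$, the quantity $p^{-1}\ln h_{\rm top}(T)$ has the same limit, uniformly in $T\le b^{p/2}$.*

Theorem 2 does not say that the chaotic sets attract. In cooperative games we can prove more.

**Theorem 4.** *Fix $\delta\in(0,1)$ and a model $\Lambda$ that is an attractor. There is $\Gamma_0$ with the following property. Let $N^p\to\infty$ with $\Gamma_0\le\Gamma\le(1-\delta)(p-1)$. With high probability, for every*
$$
0<T\le N^{(p-1)/2}/\ln^2(pN),
$$
*the flow has at least $N^{(1-\delta)p}$ disjoint interior hyperbolic attractors that are copies of $\Lambda$.*

*Competitive games:* Theorem 2 includes the zero-sum case and the replicator dynamics $T=0$. Some restriction at the cooperative end is needed, since identical payoffs give a Lyapunov function.

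*Many actions:* Theorem 4 allows $p$ to be fixed, provided it is large enough, with $N\to\infty$. This is the limit taken in [3]. Together with Proposition 1 it gives $T_c=N^{(p-1)/2}$ up to powers of $\ln N$.

*Observable chaos:* If $\Lambda$ is the solenoid, each attractor has an open basin in which Lebesgue-almost every orbit has a positive Lyapunov exponent [11].

## IV. Chaos near mixed equilibria

We look for equilibria at which $d$ unused actions are almost exactly neutral. These actions evolve slowly, and the other players follow them adiabatically. The induced interaction between the slow actions is a random polynomial, which occasionally matches the model. Equilibria are so numerous that such a match occurs somewhere.

Prescribing a Taylor polynomial on a center manifold is an idea of Poláčik [12]. McLennan computed the mean number of equilibria of random games, and Subag used second moments to count zeros of random polynomial systems [13].

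In this section $c,C$ denote positive constants depending only on $b,\delta,\Lambda$. We write $a\preceq a'$ for $a\le n^Ca'$.

### A. Local coordinates

By translation, polynomial approximation and (SS), we may assume that $\Lambda$ lies in the open positive orthant and that
$$
X_a(\xi)=\xi_aR_a(\xi),
$$
where the $R_a$ are polynomials of degree less than some $K$. Call players $1,\dots,d$ *special* and the others *ordinary*.

We first choose a convex set $\Omega$ of base points.

- A special player has $x_N=0$ and $|x_i-N/(N-1)|\le\frac12$ for $i<N$.
- An ordinary player has $|x_i-\bar x_i|\le s_0$ for all $i$. Here $\bar x_i=2s_0+(1-2s_0)N/k_0$ for $i\le k_0=\max(1,\lfloor N/2b\rfloor)$, and $\bar x_i=2s_0$ otherwise.

We have $\min(N,2b)\le N/k_0\le4b$. So for a small constant $s_0$, every ordinary player has $|x^\mu|^2/N\ge b+c$. All nonzero coordinates lie in $[c,C]$.

The dimension of $\Omega$ is $m=n-d$. A central section of a cube has at least the volume of a face [14], so ${\rm vol}\,\Omega\ge c^m$. Put
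$$
\ell_\mu=|x^\mu|/\sqrt N\in[1,C],\qquad \sigma=\prod_\mu\ell_\mu .
$$
For large $p$ we have
$$
\sigma\ge e^{cp}\,b^{p/2}\quad\text{on }\Omega. \tag{2}
$$

Let $H\subset\mathbb R^N$ consist of the vectors with zero sum. Let $Z\subset H^p$ be the tangent space of $\Omega$, and put $e^*=\frac{N}{N-1}(e_N-\mathbf 1/N)$. A displacement from $x\in\Omega$ splits orthogonally as
$$
v=z+\sum_{a\le d}w_ae^*_a,\qquad z\in Z,
$$
where $e_a^*$ is $e^*$ placed in the coordinates of player $a$. Thus $w_a$ is the weight of that player's unused action.

Let $\phi^\mu(v)$ be the projection onto $H$ of
$$
U^\mu\Big(\,\cdot\,,\ \big((x^\kappa+v^\kappa)/|x^\kappa|\big)_{\kappa\ne\mu}\Big),
$$
and split it in the same way, $\phi=f+\sum_ag_ae_a^*$. Let $J(x)$ list the Taylor coefficients of $\phi$ at $v=0$ up to order $K$, omitting those that vanish identically.

Put $\mathcal M(y)={\rm diag}(y)-yy^\top/N$. In the time variable $\sigma t$, Eq. (1) reads
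$$
\dot v^\mu=\mathcal M(x^\mu+v^\mu)\big[\ell_\mu^{-1}\phi^\mu(v)-(T/\sigma)\ln(x^\mu+v^\mu)\big].
$$
Now $\mathcal M(y)e^*=\frac N{N-1}y_N(e_N-y/N)$. Apart from the term in $T$, the equation therefore has the form
$$
\dot w_a=w_a\big[\lambda_ag_a+O(w_a)g_a+O(1)f\big],\qquad \dot z=[M+O(v)]f+O(w)g. \tag{3}
$$
Here $\lambda_a=N/((N-1)\ell_a)$, and $M$ is the restriction of $\bigoplus_\mu\ell_\mu^{-1}\mathcal M(x^\mu)$ to $Z$. It is block diagonal and satisfies $cI\le M\le CI$. The $O(\cdot)$ terms are polynomials in $v$ with coefficients $\preceq1$.

### B. An event that forces chaos

Put $A=\partial_zf(0)$ and $\mathcal A=MA$. If $A$ is invertible, there is a unique polynomial $\zeta$ of degree at most $K$ with $\zeta(0)=0$ and
$$
f(w,\zeta(w))=f(0)+O(|w|^{K+1}).
$$
It is determined by the $f$-part of $J(x)$.

Let $\epsilon=n^{-C_2}$ and $\eta=\epsilon^{K+1}$. The constant $C_1$ below is fixed first, and $C_2$ is then taken large. The event $E_x$ depends only on $J(x)$ and has three requirements.

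1. Every coordinate of $f(0)$, in a fixed orthonormal basis of $Z$, has modulus at most $\eta$.
2. $|J(x)|\le n^{C_1}$, and $\|(\mathcal A-i\omega)^{-1}\|\le n^{C_1}$ for all real $\omega$.
3. Up to order $K$, each Taylor coefficient of $g_a(w,\zeta(w))$ is within $\eta$ of the corresponding coefficient of $\epsilon^KR_a(w/\epsilon)/\lambda_a$.

**Lemma 5.** *With high probability the following holds for all $x\in\Omega$ and all $0\le T\le b^{p/2}$. If $E_x$ occurs, then (1) has an interior copy of $\Lambda$ within distance $o(1)$ of $x$. If $\Lambda$ is the suspended horseshoe, this copy has entropy at least $c\sigma\epsilon^K$.*

*Proof.* Take a $1/(2p)$-net of the unit sphere in each slot. A union bound shows that, with high probability, $|U^\mu(u_1,\dots,u_p)|\le Cn$ for all $\mu$ and all unit vectors. The derivatives of $\phi$ up to order $K+3$ are then $\preceq1$ on $|v|\le1/p$, for every $x$.

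On $E_x$ the coefficients of $\zeta$ are $\preceq1$. Substitute
$$
w=\epsilon\xi,\qquad z=\zeta(w)+\epsilon^{K+1/2}u,
$$
with $\xi$ near $\Lambda$ and $|u|\le1$. Write $O^*(a)$ for a function of $(\xi,u)$ whose $C^2$ norm is $\preceq a$, with an exponent independent of $C_2$. Taylor's theorem gives
$$
f=\epsilon^{K+1/2}Au+O^*(\epsilon^{K+1}),\qquad \lambda_ag_a=\epsilon^KR_a(\xi)+O^*(\epsilon^{K+1/2}).
$$
By (2), the term in $T$ is smaller than every power of $1/n$. Also $\zeta'(w)\dot w=O^*(\epsilon^{K+1})$. Hence (3) becomes
$$
\dot\xi=\epsilon^K\big[X(\xi)+O^*(\epsilon^{1/2})\big],\qquad \dot u=\mathcal Au+O^*(\epsilon^{1/2}). \tag{4}
$$

We now use the standard construction of a center manifold [15], keeping track of the constants. Cut off everything in (4) except $\mathcal Au$ outside a neighborhood of $\Lambda\times\{0\}$. Call the resulting terms $\mathcal N_1$ and $\mathcal N_2$. Both are $O^*(\epsilon^{1/2})$.

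The resolvent of $\mathcal A$ is at most $2n^{C_1}$ in a strip of half-width $n^{-C_1}/2$ about the imaginary axis. By contour integration, the Green's function of $\dot u=\mathcal Au$ satisfies $\|G(t)\|\preceq e^{-3\theta_0|t|}$, with $1/\theta_0\preceq1$. Consider
$$
\xi(t)=\xi_0+\int_0^t\mathcal N_1\,ds,\qquad u(t)=\int_{\mathbb R}G(t-s)\,\mathcal N_2\,ds .
$$
This is a contraction, with constant $\preceq\epsilon^{1/2}$, in the supremum norms with weights $e^{-\theta_0|t|}$ and $e^{-2\theta_0|t|}$. The solution is Lipschitz in $\xi_0$ in the first norm. Since $\mathcal N$ has bounded second derivatives, it is continuously differentiable in the second.

Thus $\psi(\xi_0)=u(0)$ defines an invariant graph with $\|\psi\|_{C^1}\preceq\epsilon^{1/2}$. Near $\Lambda$, the vector field on this graph is $\epsilon^K$ times a field that tends to $X$ in $C^1$. So (SS) gives a copy of $\Lambda$, and it is interior because $w=\epsilon\xi>0$.

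For the horseshoe, the copy is a suspension of the two-symbol shift. Its return time in (1) is at most $C/(\sigma\epsilon^K)$, which gives the entropy bound. ∎

### C. The probability of the event

For $x,x'\in\Omega$ put $D=|x-x'|/\sqrt N$. Let $D_\mu$ be the same distance with player $\mu$ omitted, and let $m_\mu$ be the number of coordinates of $Z$ belonging to $\mu$. The next three lemmas are proved in Appendices A1–A3.

**Lemma 6.**
*(i) The covariance of $J(x)$ lies between $n^{-C}I$ and $n^CI$. That of $f(0)$ has unit diagonal and is at least $cI$.*

*(ii) The values of $f(0)$ at $x$ and $x'$ have joint density at most $C^m\prod_\mu\min(1,D_\mu)^{-m_\mu}$.*

*(iii) The cross-covariance of $J(x)$ and $J(x')$ has norm $\preceq e^{-cD^2}$.*

**Lemma 7.** *Let $\mathcal A$ be a real Gaussian $m\times m$ matrix with vanishing diagonal blocks of size at most $m/20$. Suppose its other entries have means $\preceq1$ in modulus and joint covariance between $n^{-C}I$ and $n^CI$. Then $\sup_{\omega\in\mathbb R}\|(\mathcal A-i\omega)^{-1}\|\preceq1$ with high probability.*

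**Lemma 8.** *For suitable $C_1$ and all large $C_2$, we have $\mathbb P(E_x)\ge(c\eta)^m$, uniformly in $x\in\Omega$.*

### D. Proof of Theorem 2

Let $V$ be the volume of $\{x\in\Omega:E_x\text{ occurs}\}$. By Lemma 8,
$$
\mathbb EV\ge(c\eta)^m\,{\rm vol}\,\Omega .
$$
Let $D_0=C_3\sqrt{\ln n}$ with $C_3$ large.

*Distant pairs.* Suppose $D\ge D_0$. By Lemma 6(i) and (iii), the joint density of $J(x)$ and $J(x')$ is $1+o(1)$ times the product of the marginal densities on the region $|J|\le n^{C_1}$. Hence
$$
\mathbb P(E_x\cap E_{x'})\le(1+o(1))\,\mathbb P(E_x)\mathbb P(E_{x'}).
$$

*Nearby pairs.* Let $V_2$ be the volume of the pairs with $D<D_0$ for which both events occur. Write $x'-x=\sqrt N D\omega$ with $|\omega|=1$, so that $D_\mu=D|\omega^{-\mu}|$. At most one player has $|\omega^{-\mu}|^2<\frac12$. Lemma 6(ii) therefore gives
$$
\mathbb P(E_x\cap E_{x'})\le(C\eta)^{2m}\min(1,D)^{-m}\sum_\mu|\omega^{-\mu}|^{-m_\mu}.
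$$
Represent $\omega$ as a normalized Gaussian vector and use the Cauchy–Schwarz inequality. This bounds the spherical average of $|\omega^{-\mu}|^{-m_\mu}$ by $2^{m_\mu}$. For $D<\eta$ we use instead the bound $\mathbb P(E_x)\le(C\eta)^m$.

The area of the unit sphere of $Z$, multiplied by $N^{m/2}$, is at most $(C/p)^{m/2}$. Integration in polar coordinates gives
$$
\mathbb EV_2\le{\rm vol}\,\Omega\,(C\eta)^{2m}p^{-m/2}\big(\ln\eta^{-1}+D_0^m\big)\le\theta\,(\mathbb EV)^2,\qquad \theta=(C\ln n/p)^{m/2}.
$$

*Conclusion.* Since $\ln n=o(p)$, we have $\theta\to0$. Thus ${\rm Var}\,V=o((\mathbb EV)^2)$. With high probability, $V\ge\frac12\mathbb EV$ and $V_2\le2^m\theta(\mathbb EV)^2$.

Take a maximal family of points at which $E_x$ occurs, with mutual distances $D\ge D_0/2$, and let $\mathcal K$ be its size. The set of all such points splits into $\mathcal K$ pieces within which $D<D_0$. Hence $V_2\ge V^2/\mathcal K$, and
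$$
\mathcal K\ge 2^{-m-2}/\theta\ge(cp/\ln n)^{n/2}.
$$
Lemma 5 gives $\mathcal K$ disjoint copies of $\Lambda$. For the horseshoe, (2) gives $c\sigma\epsilon^K\ge b^{p/2}$. ∎

## V. Chaotic attractors in cooperative games

Put $\tau=TN^{-(p-1)/2}$ and define attractions by $x_i^\mu\propto e^{Q_i^\mu/\tau}$. In the time variable $Tt$, and modulo constants, (1) becomes
$$
\dot Q^\mu=-Q^\mu+U^\mu(\,\cdot\,,x^{-\mu}/N). \tag{5}
$$
For small $\tau$ this is a switching network of Glass–Kauffman type [16]. Smooth sigmoidal networks can be designed to carry hyperbolic attractors [17]. Here we need one open set of payoffs that works for all small $\tau$, since $\tau$ may be exponentially small.

A *cell* is a set of $2^k$ action profiles in which players $1,\dots,k$ choose between two actions $s_j=\pm1$ and every other player uses one specified action. Given functions $\Delta_j(s)$, independent of $s_j$, and a tolerance $\varepsilon_0$, call a cell *good* if:

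- for each $j\le k$, the gain from playing $+1$ rather than $-1$ is within $\varepsilon_0$ of $\Delta_j(s)$ throughout the cell;
- every unilateral deviation out of the cell costs the deviator at least 1.

**Lemma 9.** *There are $k$, $\Delta_j$ and $\varepsilon_0$, depending only on the attractor $\Lambda$, with the following property. Suppose $N^p$ is large, all payoffs have modulus at most $u_*$, and $0<\tau\le\ln^{-2}(pN)$. Then each good cell yields a hyperbolic attractor of (5) that is a copy of $\Lambda$. On it, the players stay in the cell with probability $1-o(1)$.*

The proof is in Appendix A4.

*Proof of Theorem 4.* Write $U^\mu=\sqrt\gamma\,G^0+\sqrt{1-\gamma}\,G^\mu$, with independent standard Gaussian arrays. Put $Y=C_4\sqrt{\ln N}$, with $C_4$ large. A cell is good if all of the following hold.

1. $\sqrt\gamma\,G^0\in[Y,Y+1]$ at each of its profiles.
2. For $j\le k$, the payoff $U^j(s)$ is within $\varepsilon_0/2$ of $Y+s_j\Delta_j(s)/2$.
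3. The other players receive at least $3Y/4$ in the cell.
4. Each deviation out of the cell pays the deviator at most $Y/2$.

The first condition has probability at least $\exp(-C2^kY^2/\gamma)$. Given it, the other three are independent. The second then has probability at least a constant $c>0$, because $1-\gamma\ge\delta$. The last two consist of at most $2^{k+1}pN$ independent requirements, each failing with probability at most $e^{-Y^2/32}$.

Choose $C_4$ large, and then $\Gamma_0$ large. Since $1/\gamma\le p/\Gamma_0$, a cell is good with probability at least $cN^{-\delta p/2}$.

A greedy choice gives at least $N^{p-k}/(pN)^2$ cells whose specified actions differ pairwise in three or more places. Whether these cells are good depends on disjoint sets of profiles. The number of good ones is therefore binomial, with mean at least $cN^{(1-\delta/2)p-k-2}/p^2$.

If $\Gamma_0\ge4(k+2)/\delta$, then $p>\Gamma_0$ makes this mean larger than $N^{(1-\delta)p}$ by a diverging factor. Binomial concentration and Lemma 9 finish the proof. ∎

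## VI. Comparison with mean-field theory

Our results do not contradict the linear stability calculation of [3]. The typical size of the payoff term in (1) is the factor $\sigma$ of Sec. IV. It equals 1 at the uniform profile but grows exponentially in $p$ away from it. The fixed point studied in [3] is close to uniform when $p$ is large, and $1/T$ is the appropriate Reynolds number there. At a general profile the appropriate number is $\sigma/T$.

What fails is the reading of the stable phase as a phase of global convergence. The sets in Theorem 2 exist well inside it. They are also far from pure strategies, since all but $d$ of the action probabilities are within a constant factor of $1/N$. Such sets are natural candidates for the chaotic transients reported in [3], although we have not proved this connection.

The simulations in [3] found no coexisting chaotic attractors, and found little chaos of any kind for $\Gamma>0$. Theorem 4 shows that both occur in large cooperative games. We have no useful lower bound on the volume of their basins, and our constants are far beyond the sizes that can be simulated.

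## VII. Conclusions

In a typical game with many players, chaotic orbits exist until $\alpha/\beta$ reaches $N^{p/2+o(p)}$. Below that level, neither memory loss nor the degree of competition affects the exponential growth rate of the entropy. The threshold for the existence of chaos is thus exponentially far from the mean-field threshold for stability.

Two things remain unproved for competitive games. We have not shown that the chaos attracts a set of positive volume, and we have not treated fixed $p$ with $N\to\infty$. Theorem 4 settles both only when $\Gamma\ge\Gamma_0$.

## Appendix

### A1. Covariances: proof of Lemma 6

Put $\hat x^\kappa=x^\kappa/|x^\kappa|$ and complete it to an orthonormal basis. Let $\hat J(x)$ list the values of each $U^\mu$ on the following orthonormal tensors. Slot $\mu$ holds a basis vector of $H$, adapted to the splitting into $f$ and $g$. At most $K$ other slots hold basis vectors orthogonal to $\hat x^\kappa$. The remaining slots hold $\hat x^\kappa$.

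The entries of $\hat J$ belonging to one player are independent standard Gaussians. The projection $H\to(\hat x^\kappa)^\perp$ has singular values at least $1/\ell_\kappa$. So $J$ and $\hat J$ are related by a triangular map whose norm and inverse norm are $\preceq1$. This map acts separately on each component of $\phi$.

Decompose the tensor space orthogonally according to the set $S$ of slots lying in $H$, the other slots being constant vectors. If $t_\mu$ has slot $\mu$ in $H$, then $t_{\mu,S}=0$ unless $\mu\in S$. Hence
$$
{\rm Var}\sum_\mu\langle U^\mu,t_\mu\rangle\ge\sum_S\min\{1-\gamma,\ 1+\gamma(|S|-1)\}\sum_\mu|t_{\mu,S}|^2. \tag{A1}
$$
The minimum is nonnegative. It is bounded below by a positive constant when $|S|\le(1-c_0)p$.

Each $\hat x^\kappa$ has squared weight $\ell_\kappa^{-2}\ge c$ on the constants. Consider a unit product tensor with all but boundedly many factors of this form. By Chernoff's bound, for small $c_0$ its part with $|S|>(1-c_0)p$ has norm at most $e^{-cp}$. Since $\ln n=o(p)$, this part is also negligible for any linear combination of the tensors defining $\hat J$. Thus (A1) gives
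$$
{\rm Cov}\,\hat J\ge cI, \tag{A2}
$$
and (i) follows.

On $\Omega$, the distance $|\hat x^\kappa-\hat x'^\kappa|$ is comparable to $|x^\kappa-x'^\kappa|/\sqrt N$, and it is bounded. Therefore the tensors $t=\bigotimes_{\kappa\ne\mu}\hat x^\kappa$ and $t'=\bigotimes_{\kappa\ne\mu}\hat x'^\kappa$ have inner product
$$
r_\mu\in[0,e^{-cD_\mu^2}].
$$
The same estimate, with at most $2K+2$ slots omitted, gives (iii).

For (ii), integrate along the segment from $x$ to $x'$. The part of $t'-t$ with large $|S|$ has norm at most $e^{-cp}\min(2,\sqrt p\,D_\mu)$, which is negligible compared with $|t'-t|$. The angle between $t$ and $t'-t$ is bounded away from $0$ and $\pi$, so the same holds throughout their span.

By (A1), the joint covariance of the two values of $f(0)$ is then at least $c$ times its value for $\gamma=0$. The latter has determinant $\prod_\mu(1-r_\mu^2)^{m_\mu}$. ∎

### A2. The resolvent: proof of Lemma 7

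Bounds of this kind for Gaussian perturbations of all entries appear in [18]. The vanishing blocks require an additional step. We write $s_{\min}$ for the least singular value and use the following fact.

**(F)** A Gaussian matrix with $j$ columns, at least $j$ rows, arbitrary mean and covariance at least $a^2I$ satisfies $\mathbb P(s_{\min}\le t)\le j^{3/2}t/a$.

Indeed, $s_{\min}\le t$ forces some column to lie within $t\sqrt j$ of the span of the others, and we may condition on those others.

Split off an independent Gaussian component of covariance $n^{-C}I$ from $\mathcal A$, condition on the rest, and rescale. We may then assume that the random entries are independent with unit variance, and that $\|\mathcal A\|\preceq1$ with high probability.

Fix a block $I$, and put $\mathcal C=\mathcal A_{I^c,I}$ and $\mathcal A'=\mathcal A_{I^c,I^c}$. We claim that, with probability at least $1-n^{-2}$,
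$$
\|\mathcal C\|+\|\mathcal A'\|\preceq1,\qquad s_{\min}[\mathcal C,\ \mathcal A'\mathcal C]\succeq1. \tag{A3}
$$
Divide the other blocks into two sets, labelled 1 and 2, each with at least $2|I|$ indices. By (F), $s_{\min}\mathcal C_2\succeq1$. Given $\mathcal C_2$ and $\mathcal A_{11}$, the submatrix
$$
[\mathcal C_1,\ \mathcal A_{11}\mathcal C_1+\mathcal A_{12}\mathcal C_2]
$$
is Gaussian with covariance $\succeq I$. A second use of (F) proves the claim. The event (A3) depends only on the rows outside $I$.

Fix $j\in I$ and a real $\omega$ with $|\omega|\preceq1$. Let $z=(z_I,z')$ be a unit vector annihilated by all rows of $\mathcal A-i\omega$ other than row $j$, chosen as a function of those rows. Write $z=a+ib$. Taking real and imaginary parts in the rows outside $I$ gives
$$
\omega a'=\mathcal Cb_I+\mathcal A'b',\qquad \mathcal C(\omega a_I)+\mathcal A'\mathcal Cb_I=-(\mathcal A'^2+\omega^2)b'.
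$$
On (A3), these equations imply $|b'|\succeq|\omega|$. The same is true after multiplying $z$ by any phase. Row $j$ applied to $z$ is therefore a planar Gaussian with covariance $\succeq\omega^2I$.

Consequently, the probability that (A3) holds and row $j$ lies within $t$ of the span of the other rows is $\preceq t^2/\omega^2$. For $\omega=0$, take $z$ real. Then $\mathcal Cz_I=-\mathcal A'z'$ gives $|z'|\succeq1$, and the probability is $\preceq t$.

Take a union bound over the rows. The case $\omega=0$ shows that, with high probability, $s_{\min}\mathcal A\ge2\omega_0$ for some deterministic $\omega_0\succeq1$. This covers $|\omega|\le\omega_0$, and the range $|\omega|\ge2\|\mathcal A\|$ is trivial.

In between, use a grid of mesh $t/2$. On (A3), the probability that $s_{\min}(\mathcal A-i\omega)\le t$ at some grid point is $\preceq t$. Since $s_{\min}$ is 1-Lipschitz in $\omega$, a small enough power $t=n^{-C}$ completes the proof. ∎

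### A3. Matching the model: proof of Lemma 8

By Lemma 6(i), requirement 1 has probability at least $(c\eta)^m$. Condition on a value of $f(0)$ satisfying it. With high probability the $f$-part of $J$ is $\preceq1$. Since $\phi^\mu$ does not depend on $v^\mu$, Lemma 7 applies to $\mathcal A$ and gives the resolvent bound.

Let $\hat g$ be the $g$-part of $\hat J$. The coefficients in requirement 3 form a vector $\mathcal L\hat g$ of bounded dimension. The linear map $\mathcal L$ is determined by the $f$-part, and $\|\mathcal L\|\preceq1$. Given the $f$-part, $\hat g$ is Gaussian with some mean $\bar g$ and, by (A2), covariance between $cI$ and $CI$. We show that, with probability at least $\frac12$,
$$
\mathcal L\mathcal L^\top\succeq I,\qquad |\langle t,\bar g\rangle|\le C\sqrt n\,|t|\quad\text{for all }t\in{\rm ran}\,\mathcal L^\top. \tag{A4}
$$

*First inequality.* We have $\zeta'(0)=-A^{-1}B$, where $B=\partial_wf(0)$. Condition on $A$ and on the $d(N-2)$ rows of $B$ that belong to special players. The remaining entries of $B$ have covariance $\succeq I$.

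Take $K$ disjoint groups of $d$ ordinary players. Each group has $d(N-1)$ coordinates. It therefore supports $d$ orthonormal covectors $q$ for which $qA^{-1}$ vanishes on the special rows. The rows $qA^{-1}B$ form a $d\times d$ Gaussian matrix with covariance $\succeq I$.

By (F), with high probability each group $j$ has linear forms $L_{j,a}$, of norm $\preceq1$, with
$$
L_{j,a}(\zeta(w))=w_a+O(|w|^2).
$$
A product of at most $K$ such forms, from different groups, is multilinear in the ordinary players. It is thus a possible value of the Taylor polynomial of any $g_a$. Its restriction to $z=\zeta(w)$ is a prescribed monomial in $w$ plus terms of higher order. This triangular system gives a right inverse of $\mathcal L$ with norm $\preceq1$.

*Second inequality.* We treat each special player $a$ separately. Along $z=\zeta(w)$, write $x^\kappa+v^\kappa$ as a scalar multiple of $\hat x^\kappa+q^\kappa(w)$, with $q^\kappa\perp\hat x^\kappa$. The Taylor coefficients of $q=(q^\kappa)_{\kappa\neq a}$ up to order $K$ span a space $W$ of bounded dimension.

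An element $t$ of the range of $\mathcal L^\top$ is a combination of Taylor coefficients of $\bigotimes_{\kappa\ne a}(\hat x^\kappa+q^\kappa(w))$. Let $t_j$ be its orthogonal component with $j$ slots perpendicular to $\hat x^\kappa$. As a symmetric tensor of order $j$, it is obtained from an element of $W^{\otimes j}$ by deleting the entries in which two indices belong to the same player.

We use the decoupling device of random coloring [19]. For $j\ge1$, give the players independent uniform colors from $\{1,\dots,j\}$, and let $P_i$ project onto color $i$. Then
$$
t_j=j^j\,\mathbb E\,(P_1\otimes\dots\otimes P_j)\,t_j .
$$
The tensor inside the expectation has norm at most $|t_j|$ and lies in $P_1W\otimes\dots\otimes P_jW$. It is therefore a sum of boundedly many orthogonal product tensors. Hence
$$
|\langle t_j,\bar g\rangle|\le C|t_j|\,\|\bar g_j\|_{\rm inj},
$$
where $\|\cdot\|_{\rm inj}$ is the maximum over unit product tensors. For $j=0$ this is immediate.

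Given $f(0)$, the vector $\bar g$ is Gaussian, with covariance at most $CI$ and mean of norm at most $C|f(0)|\le1$. Each $\bar g_j$ has bounded order and dimension at most $n$. A net of constant mesh gives $\|\bar g_j\|_{\rm inj}\le C\sqrt n$ with high probability. This proves (A4).

*Conclusion.* Since $\deg R_a<K$, the target in requirement 3 has norm at most $C\epsilon$. By (A4), for large $C_2$ every point of the target window is within Mahalanobis distance $C\sqrt n$ of the mean of $\mathcal L\hat g$. The covariance is $\preceq I$ and the window has volume $\succeq1$. Requirement 3 therefore has conditional probability at least $e^{-Cn}$.

Finally, $\mathbb P(|J|>n^{C_1})\le e^{-n^2}$ for large $C_1$, which is negligible compared with $(c\eta)^m$. ∎

### A4. The switching network: proof of Lemma 9

We may assume that $X$ has compact support and, after slowing it down, that $\|DX\|\le1/20$. Let $\varphi_t$ be its flow. We will choose a small mesh $h$, then $\varepsilon_0\le h$, and then take $N^p$ large. Constants in $O(\cdot)$ depend only on $X$.

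*Construction.* Since $X\ne0$ on $\Lambda$, we can cover $\Lambda$ by finitely many balls, each with an invertible matrix $L^{(\nu)}$ such that all components of $L^{(\nu)}X$ exceed 2 on the ball. Use a partition of unity to split $X(\xi)+\xi$, and express the $\nu$th piece as a function of $L^{(\nu)}\xi$. Stack the matrices into $L$, with rows $L_i$. This gives
$$
X(\xi)+\xi=\Phi(L\xi)+\Phi_0(\xi),\qquad \Phi_0=0\text{ near }\Lambda .
$$
Let $[\,\cdot\,]$ truncate each coordinate to $[-\Theta,\Theta]$. Take $\Theta$ so large that truncation affects neither $\Phi$ and its derivatives, nor $L\xi$ for $\xi\in{\rm supp}\,X$. There is then $\rho_0>0$ such that
$$
L_iX(\xi)\le1\ \Longrightarrow\ \partial_i\Phi=0\text{ on the cube of radius }\rho_0\text{ about }[L\xi]. \tag{A5}
$$

Index the $k=O(1/h)$ binary players by $j=(i,l)$, with integers $|l|\le\Theta/h$. Put $S_i=\frac h2\sum_ls_{(i,l)}$, and let $S^{(j)}$ be $S$ with the term of player $j$ omitted. Define
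$$
\Delta_j(s)=L_i\Phi(S^{(j)})-lh+c_j .
$$
The constants $|c_j|\le h$ are chosen so that $\Delta_{\min}=\min_{j,s}|\Delta_j(s)|>0$.

*An extended system.* Let $y_j=Q^j_+-Q^j_-$. Let $\langle\cdot\rangle$ average over independent spins with means $\bar s_j=\tanh(y_j/2\tau)$.

For each action $o$ outside the cell, subtract from its attraction that of a fixed action of the same player in the cell. Let $e_o$ be $\varepsilon_0/u_*$ times this difference. If $-3\varepsilon_0\le e_o\le-\varepsilon_0/2u_*$, then action $o$ has probability at most $e^{-1/2\tau}$. In this region (5) reads
$$
\dot y_j=-y_j+\langle\Delta_j\rangle+\varrho_j,\qquad \dot e_o=-e_o-\varepsilon_0+\varrho_o .
$$
Each $\varrho$ is the average of a function of the spins of size $O(\varepsilon_0)$, plus a term due to the outside actions. Because $\tau\le\ln^{-2}(pN)$, that term is $o(\varepsilon_0/u_*)$ in $C^1$. Apart from it, $-\varepsilon_0+\varrho_o\in[-2\varepsilon_0,-\varepsilon_0/u_*]$.

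Let $\chi$ be a cutoff equal to 1 near $\Lambda$ and supported in the interior of $\{\Phi_0=0\}$. Put $y_j=L_i\xi-lh+e_j$, and consider
$$
\begin{aligned}
\dot\xi&=-\xi+\Phi_0(\xi)+\langle\Phi(S)\rangle,\\
\dot e_j&=-e_j+\langle\Delta_j-L_i\Phi(S)\rangle+lh+\chi(\xi)\varrho_j,\\
\dot e_o&=-e_o-\varepsilon_0+\chi(\xi)\varrho_o .
\end{aligned}\tag{A6}
$$
Where $\chi=1$, the affine surjection $(\xi,e)\mapsto(y,e_o)$ maps (A6) to (5). Let $\mathcal B$ be the box given by $|e_j|\le Ch$ and the above range for $e_o$. The flow $\Psi_t$ of (A6) points strictly into $\mathbb R^d\times\mathcal B$. We use the supremum norm for $e$.

*Orbits.* Call a spin configuration typical if $s_j={\rm sign}\,y_j$ whenever $|y_j|\ge h$. The other configurations have probability at most $ke^{-h/\tau}$. They contribute $o(1)$ to the vector field and to its derivative.

Typical configurations have $S=[L\xi]+O(h)$, even after two spins are changed. Hence
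$$
\dot\xi=X(\xi)+O(h),\qquad \dot e=O(h),\qquad \dot y_j=L_iX(\xi)+O(h).
$$
Along any orbit we can split $[0,1]$ into $O(1)$ intervals with two properties. On each interval, every index $i$ is either *fast* ($L_iX\ge\frac12$ throughout) or *idle* ($L_iX\le1$ throughout). Also, either $\chi$ or $\Phi_0$ vanishes throughout.

By (A5), idle spins do not affect $\Phi(S)$ or any $\Delta_j$ on typical configurations. Put $\kappa_j=d\bar s_j/dy_j$. For a fast player $\dot y_j\ge\frac14$, so $\int\kappa_j\,dt\le8$ on the interval.

On an interval where $\Phi_0=0$, we claim that every player satisfies
$$
\int\kappa_j\,dt\le C(h), \tag{A7}
$$
uniformly in small $\tau$ and $\varepsilon_0$. Remove the times at which some fast player has $|y|\le K_h\tau$, with $K_h$ large. These form at most $k$ intervals of length at most $8K_h\tau$. Since $\kappa_j\le1/2\tau$, they contribute at most $4kK_h$.

On each remaining interval, $\langle\Delta_j\rangle$ is within $\Delta_{\min}/4$ of a value of $\Delta_j$, and so has constant sign. Moreover $\dot y_j=-y_j+\langle\Delta_j\rangle+O(\varepsilon_0)$. Thus $y_j$ crosses the strip $|y_j|\le\Delta_{\min}/4$ at most once, at speed at least $\Delta_{\min}/4$. Outside the strip $\kappa_j$ is uniformly bounded. This proves (A7). Choose $\varepsilon_0$ so that $\varepsilon_0kC(h)\le h$.

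*Derivatives.* For a fast player $j=(i,l)$,
$$
\partial_{\bar s_j}\langle\Phi(S)\rangle=\tfrac h2\,\partial_i\Phi(L\xi)+O(h^2).
$$
The derivative of $\langle\Delta_{j'}-L_{i'}\Phi(S)\rangle$ with respect to $\bar s_j$ is $O(h^2)$ if $j'\ne j$, and $O(h)$ if $j'=j$. For idle players all these derivatives are negligible. By (A7), the terms $\chi\varrho$ contribute $O(h)$ to the variational equation after integration in time.

The norm of the coefficient matrix of the variational equation therefore has integral $O(1)$. Each row belonging to $e$, apart from its diagonal term $-1$, has integral $O(h)$. Gronwall's inequality gives, for $t\le1$,
$$
D\Psi_t=O(1),\qquad \delta e(t)=e^{-t}\delta e(0)+O(h)\big(|\delta\xi(0)|+|\delta e(0)|\big).
$$

It remains to identify the block $\partial_\xi\xi(t)$. For a fast index put $k_i=\frac h2\sum_l\kappa_{(i,l)}$. Then
$$
\frac d{dt}\langle S_i\rangle=k_i\,(L_iX+O(h)),\qquad \langle S_i\rangle=L_i\xi+O(h).
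$$
So $(k_i-1)L_iX$ has integral $O(h)$ over every subinterval.

Take $\delta e(0)=0$ and $|\delta\xi(0)|=1$. The function $\partial_i\Phi(L\xi)\,L_i\delta\xi/L_iX$ has variation $O(1)$. Integration by parts thus allows us to replace $k_i$ by 1, at a cost $O(h)$. We obtain
$$
\delta\xi(t)=\delta\xi(0)+\int_0^tDX(\xi)\,\delta\xi\,ds+O(h).
$$
Altogether,
$$
D\Psi_t=\begin{pmatrix}D\varphi_t+O(h)&O(1)\\ O(h)&e^{-t}I+O(h)\end{pmatrix},\qquad0\le t\le1. \tag{A8}
$$

*The attractor.* We use the following form of the graph transform theorem, whose constants do not depend on the dimension [20, Chs. 1 and 3]. Let $(F,G)$ map $\mathbb R^d\times\mathcal B$ into itself and have bounded first and second derivatives. Suppose that
$$
\|\partial_\xi F-I\|\le\tfrac1{10},\qquad\|\partial_eG\|\le\tfrac12,\qquad\sup\|\partial_eF\|\cdot\sup\|\partial_\xi G\|\le\tfrac1{100}.
$$
Then its maximal invariant set is a $C^1$ graph over $\mathbb R^d$, with slope at most $5\sup\|\partial_\xi G\|$. The graph attracts exponentially, and faster than any rate along it.

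By (A8), this applies to $\Psi_1$ for small $h$. By maximality the graph is invariant under all $\Psi_t$, and its slope is $O(h)$. The flow on it is therefore within $O(h)$ of $\varphi$ in $C^1([0,1]\times\mathbb R^d)$. By (SS), Eq. (A6) has a hyperbolic attractor that is a copy of $\Lambda$ and lies where $\chi=1$.

Near this attractor, the difference between two points with the same image $(y,e_o)$ decays exactly as $e^{-t}$. Backward orbits on the attractor are bounded, so the projection is injective on it. The projection is an open map whose kernel consists of stable directions. The image is therefore a hyperbolic attractor of (5), and it is a copy of $\Lambda$. ∎
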